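# The Price of Convexity in Coordinatewise Boosting under Label Noise of Unknown Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study boosters that minimize one fixed potential function by greedy coordinate descent with exact line search, when labels are flipped at random at an unknown rate $\eta$. A potential is any continuous non-increasing function of the margin with negative slope at zero. For two classes and confidence-rated base classifiers, we prove three results. (i) If the clean data have margin $\gamma$, a single convex potential, depending only on $\gamma$ and $\epsilon$, reaches error $\eta+\epsilon$ for every $\eta<1/2$ in $\exp(O(1/(\gamma\epsilon)))$ rounds. (ii) For small $\gamma$ and $\epsilon$, every differentiable convex potential that is bounded below needs $\exp(\Omega(1/(\gamma\epsilon)))$ rounds, whereas an explicit non-convex potential needs only $(1/\gamma)^{O(1/\epsilon)}$. (iii) If no lower bound on the margin is fixed in advance, then no potential, convex or not, guarantees arbitrarily small excess error at two different noise rates. Neither does the 0-1 loss. In this model, a margin bound decides whether tolerance of unknown noise is possible, and convexity decides its cost. Result (i) extends to $K$ classes under uniform noise, with $K^{O(1/(\gamma\epsilon))}$ rounds.

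**Categories and Subject Descriptors**

I.2 [**Artificial Intelligence**]: Learning

**Keywords**

Boosting; random classification noise; non-convex optimization; coordinate descent; lower bounds

## 1. INTRODUCTION

Many boosting algorithms can be described as coordinate descent on the average of a potential function of the margin [11]. Long and Servedio [7] proved that this design is fragile. For every convex potential in a broad class and every positive noise rate, they found a separable dataset on which the booster does no better than a coin. Their theorem is widely read as saying that noise tolerance requires giving up convexity.

The responses fall into two groups. The first changes the algorithm, for example by building a branching program [6] or a richer model [9], by withholding suspicious examples [3], or by varying the potential over time toward a prescribed error [4].

The second keeps the algorithm and changes the potential. Corrected and leaky losses [2, 12] must be tuned to the noise rate. Symmetric losses have minimizers that noise does not move [5, 14], but the convex one among them can have inaccurate minimizers [8]. Non-convex choices include the sigmoid loss [11], the Savage loss [10], and the 0-1 loss itself, which DirectBoost [15] and DMCBoost [16] minimize by exact line search. Zhai, Xia and Wang [16] suggest that the local optima of a non-convex objective may do less harm than the inconsistency of a convex one. To our knowledge, no fixed potential has been proved to give an accurate booster at all noise rates, and no impossibility theorem covers general non-convex potentials.

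In this paper we address both gaps. The margin of the dataset in [7] is chosen *after* the potential. We show that, in this order, dropping convexity does not help. Any potential that boosts to arbitrarily small error on all clean separable data is brought arbitrarily close to random guessing by every positive noise rate (Theorem 4). In the opposite order the impossibility disappears. Given a margin bound $\gamma$ and an accuracy $\epsilon$, one convex potential from the class studied in [7] reaches error $\eta+\epsilon$ at every rate $\eta$ (Theorem 1). The same holds for multi-class plurality votes under uniform noise (Theorem 2).

What separates convex from non-convex potentials is the number of rounds. For two classes and small fixed $\epsilon$, the best convex potential in that class needs $\exp(\Theta(1/\gamma))$ rounds. A non-convex potential needs only $\mathrm{poly}(1/\gamma)$ rounds (Theorems 1 and 3).

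Our potentials build on the leaky hinge loss of [2] and on inverse-margin weights such as those of [1]. Both use a leak set from the noise rate. We let the leak vary slowly with the confidence of the prediction, so that the size of the ensemble adapts to the noise. Our lower bounds borrow from [7] the idea of a large-margin example that holds the ensemble back. Polynomial-time learners for this noise model already exist, since one can try a grid of noise rates. Our question is what descent on one fixed potential can do.

## 2. SLIDEBOOST ALGORITHM

Let $h_1,\dots,h_d:\mathcal X\to[-1,1]$ be the base classifiers. We represent a clean example $(x,y)$, $y\in\{\pm1\}$, by $z=(yh_1(x),\dots,yh_d(x))$. A *task* is a finitely supported distribution of $z$. It has *margin* $\gamma$ if some $u$ with $\|u\|_1=1$ satisfies $u\cdot z\ge\gamma$ on its support. Noise replaces $z$ by $-z$ with probability $\eta<1/2$, independently of $z$. The clean and noisy errors of a weight vector $\alpha\in\mathbb R^d$ are

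$$\mathrm{err}(\alpha)=\Pr[\alpha\cdot z<0]+\tfrac12\Pr[\alpha\cdot z=0],\qquad \mathrm{err}_\eta(\alpha)=\eta+(1-2\eta)\,\mathrm{err}(\alpha).$$

A *potential* is a continuous non-increasing function $\phi:\mathbb R\to\mathbb R$ that is differentiable at $0$ with $\phi'(0)<0$. As in [7], the booster minimizes the expected noisy potential

$$P(\alpha)=E\,\psi_\eta(\alpha\cdot z),\qquad \psi_\eta(m)=(1-\eta)\phi(m)+\eta\phi(-m). \tag{1}$$

---
**Algorithm 1** Coordinatewise boosting.

1: **Initialize:** $\alpha=0$.
2: **repeat**
3: &emsp;Select a coordinate $j$ by the direct rule or the gradient rule.
4: &emsp;If changing $\alpha_j$ can lower $P$, set $\alpha_j$ to a minimizer of $P$ along that coordinate.
5: **until** the selected coordinate offers no decrease.

---

The *direct rule*, an idealization of the one in [16], selects the line on which $P$ has the smallest infimum. The *gradient rule* [7, 11] requires $\phi\in C^1$ and selects the largest $|\partial_jP|$. All our results hold for both rules and for every way of breaking ties.

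If the infimum on the selected line is not attained, the weight of $h_j$ diverges. Below, this happens only for a $\pm1$-valued $h_j$ in the first round. That classifier then decides every prediction, and the run ends.

### 2.1 Two Classes: A Potential with a Sliding Leak

For $c,\delta\in(0,1]$, define $b(r)=\min\{1,\delta\ln(1+r)\}$ for $r\ge0$, and

$$\phi_{c,\delta}(0)=0,\qquad \phi_{c,\delta}'(m)=-(1+|m|)^{c-1}\bigl(1-\mathrm{sign}(m)\,b(|m|)\bigr). \tag{2}$$

We call Algorithm 1 with this potential SlideBoost. The potential is $C^1$, non-increasing, and constant for large $m$. For $c=1$ it is convex, and after adding a constant it meets every condition in [7].

Write $\beta=1-2\eta$. Then

$$\psi_\eta'(m)=-(1+|m|)^{c-1}\bigl(\beta-\mathrm{sign}(m)\,b(|m|)\bigr). \tag{3}$$

A correctly classified example therefore prefers a margin near $A=e^{\beta/\delta}$, so each noise rate selects its own scale. Since $b$ varies slowly, examples beyond that scale resist further growth only weakly.

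**Theorem 1.** *Let $\gamma,\epsilon,c\in(0,1]$, and set*

$$\delta=\epsilon c\gamma^c/8,\qquad \Lambda=e^{1/\delta},\qquad \tau=\epsilon/(4\Lambda).$$

*For $\phi=\phi_{c,\delta}$, every $\eta\in[0,1/2)$ and every task with margin $\gamma$, the following hold.*

*(a) Every $\alpha$ with $P(\alpha)\le P(0)$ and $\|\nabla P(\alpha)\|_\infty\le\tau$ has $\mathrm{err}_\eta(\alpha)\le\eta+\epsilon$.*

*(b) Algorithm 1 reaches such an $\alpha$ within $\Lambda^4$ rounds.*

*(c) Suppose Algorithm 1 is run on the empirical potential of $n\ge\Lambda^{C}\ln(2d/\xi)$ independent noisy examples, where $C$ is an absolute constant and $\xi\in(0,1)$. Within $\Lambda^4$ rounds, the empirical gradient has sup-norm at most $\tau$. With probability at least $1-\xi$, the first such iterate has $\mathrm{err}_\eta\le\eta+\epsilon$. This part does not require finite support.*

The convex choice $c=1$ takes at most $\exp(32/(\gamma\epsilon))$ rounds. For $\gamma<1/e$, the non-convex choice $c=1/\ln(1/\gamma)$ takes at most $(1/\gamma)^{87/\epsilon}$ rounds. By (a), every local optimum that a descent method can reach from zero is accurate.

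### 2.2 Multiple Classes: A Convex Potential for Plurality Votes

Now let each $h_j$ take values in $\{1,\dots,K\}$. As in [16], class $k$ has score $s_k=\sum_j\alpha_j1(h_j(x)=k)$, and the highest score wins. A task has margin $\gamma$ if, for some weights $u$ with $\|u\|_1=1$, the correct class always leads every other class by at least $\gamma$. With probability $\eta$, noise replaces the label by a uniformly random different label.

Let $\bar s$ be the mean score, and define

$$\Phi(s,y)=\int_0^{M(s)}b(r)\,dr-(s_y-\bar s),\qquad M(s)=\ln\Bigl(\frac1K\sum_ke^{s_k}\Bigr)-\bar s. \tag{4}$$

The function $M$ is convex and nonnegative, and $b$ is nonnegative and non-decreasing. Hence $\Phi$ is convex in $s$.

**Theorem 2.** *Let $K\ge2$, $\gamma,\epsilon\in(0,1]$ and $\delta=\gamma\epsilon/(6+2\ln K)$. Consider any finitely supported $K$-class task with margin $\gamma$ and any $\eta\in(0,1-1/K)$. Let $P$ be the expectation of (4) under the noisy labels. Algorithm 1 reaches $\|\nabla P\|_\infty\le\delta$ within $K^{O(1/(\gamma\epsilon))}$ rounds, and every such iterate has noisy error at most $\eta+\epsilon$.*

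## 3. LIMITS OF NOISE ROBUSTNESS

We return to two classes. The lower bounds below apply to every iterate in the stated range, so early stopping does not avoid them.

### 3.1 Convex Potentials with a Margin Bound

The exponential round bound for $c=1$ is optimal, up to the constant in the exponent.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma,\epsilon\in(0,c_0]$, and let $\phi$ be any convex $C^1$ potential that is bounded below. There are a rate $\eta\in[1/8,3/8]$ and a task with margin $\gamma$ on which every iterate in the first $\exp(c_0/(\gamma\epsilon))$ rounds of Algorithm 1 has $\mathrm{err}_\eta>\eta+\epsilon$. The task has three points and at most three confidence-rated base classifiers.*

Here $\phi$ may depend on $\gamma$ and $\epsilon$. The proof uses two tasks. To succeed on the first, the preferred margin must double whenever the noise rate falls by $O(\gamma\epsilon)$. On the second, the resulting gap between scales forces the line search to take exponentially small steps.

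### 3.2 Arbitrary Potentials without a Margin Bound

The dependence of (2) on $\gamma$ cannot be removed, even by a non-convex potential.

**Theorem 4.** *Let $\phi$ be any potential, or the 0-1 loss $1(m\le0)$. Let $0\le\eta_1<\eta_2<1/2$ and $\xi\in(0,1/2)$. At least one of the following holds.*

*(a) At noise rate $\eta_2$, on some three-point task with positive margin and two confidence-rated base classifiers, every iterate of Algorithm 1 has $\mathrm{err}\ge1/2-\xi$.*

*(b) At noise rate $\eta_1$, on some task with positive margin and $\pm1$-valued base classifiers, every iterate has $\mathrm{err}_{\eta_1}\ge\eta_2-\xi$.*

Take $\eta_1=0$. If a potential guarantees a fixed advantage over a coin at noise rate $\eta_2$, then it cannot guarantee error below $\eta_2$ even on clean separable data.

For the 0-1 loss, and whenever $\phi(m)+\phi(-m)$ is constant, alternative (b) holds for every $\eta_2<1/2$. A related first-step trap for symmetric losses was noted in [11]. In particular, the first phase of DMCBoost, with an exhaustive weak learner, can stop at error arbitrarily close to $1/2$. Its second phase is not of the form (1) and is not covered.

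**Table 1: Rounds of Algorithm 1 needed to reach error $\eta+\epsilon$ for all $\eta$ with one potential (two classes, small $\gamma$ and $\epsilon$).**

| Potential | Margin at least $\gamma$ | No margin bound |
|---|---|---|
| Best convex one ($C^1$, bounded below) | $\exp(\Theta(1/(\gamma\epsilon)))$ | impossible |
| Best unrestricted one | at most $(1/\gamma)^{O(1/\epsilon)}$ | impossible |

## 4. CONCLUSION AND FUTURE WORKS

For two-class coordinatewise boosting with exact line search, one potential can tolerate all noise rates when a margin bound is fixed in advance, and not otherwise. Given that bound and a small fixed accuracy, non-convexity reduces the number of rounds from exponential to polynomial in $1/\gamma$.

Our constants are large, and we make no empirical claims. The lower bounds do not cover totally corrective, regularized or time-varying methods. Three questions remain open: whether some potential is also polynomial in $1/\epsilon$, whether the non-convex speedup extends to three or more classes, and whether Theorems 3 and 4(a) hold with $\pm1$-valued base classifiers.

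## APPENDIX

## A. PROOF OF THEOREM 1

PROOF. Write $\psi=\psi_\eta$ and $A=e^{\beta/\delta}\le\Lambda$.

(i) We first prove two pointwise inequalities. For $m\ge0$ and $v\in[0,1]$,

$$\psi(m)-Av\psi'(m)\ge-\frac{2\delta A^c}{c^2}+Av\max\{-\psi'(m),0\}. \tag{5}$$

For $m\le0$ and $v\in[\gamma,1]$,

$$\psi(m)-Av\psi'(m)\ge\frac\beta c\bigl((A\gamma)^c-1\bigr). \tag{6}$$

By (3), $\psi$ decreases up to $A-1$ and is non-decreasing afterwards. Thus

$$\min\psi=\psi(A-1)=-\delta\int_1^Ax^{c-1}\ln(A/x)\,dx\ge-\delta A^c/c^2.$$

This gives (5) for $m\le A-1$.

For larger $m$, write $1+m=At$ and $q(t)=\min\{1-\beta,\delta\ln t\}$. Then

$$\psi(m)-\psi(A-1)-A\psi'(m)=A^c\Bigl[\int_1^tw^{c-1}q(w)\,dw-t^{c-1}q(t)\Bigr].$$

The bracket is at least $-\delta$. For $t\le2$, this holds because $q(t)\le\delta$. For $t>2$, it holds because $w^{c-1}q(w)\ge t^{c-1}(q(t)-\delta)$ on $[t-1,t]$. Since $\psi'(m)\ge0$ and $v\le1$, (5) follows.

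For $m\le0$, put $x=1+|m|$. By (3), $-\psi'(m)\ge\beta x^{c-1}$ and $\psi(m)\ge\beta(x^c-1)/c$. The weighted AM–GM inequality gives $(1-c)x^c+cA\gamma x^{c-1}\ge(A\gamma)^c$, which yields (6).

(ii) We next prove (a). Let $u$ witness the margin, and put

$$p=\Pr[\alpha\cdot z\le0],\qquad G=E\bigl[\psi(\alpha\cdot z)-A(u\cdot z)\psi'(\alpha\cdot z)\bigr].$$

If $(A\gamma)^c\ge2$, then (5) and (6) give $G\ge p\beta(A\gamma)^c/(2c)-2\delta A^c/c^2$. Therefore

$$\beta p\le\frac{4\delta}{c\gamma^c}+\max\{G,0\}=\frac\epsilon2+\max\{G,0\}. \tag{7}$$

If $(A\gamma)^c<2$, then $\beta\le\delta(\ln(1/\gamma)+1/c)\le\delta/(c\gamma^c)$, so (7) holds again.

Under the hypotheses of (a), $G=P(\alpha)-Au\cdot\nabla P(\alpha)\le A\tau\le\epsilon/4$. Since $\mathrm{err}_\eta\le\eta+\beta p$, this proves (a).

(iii) We now count rounds. The derivative $\phi'$ is $3$-Lipschitz, $\phi\ge-\Lambda$, and $\phi$ is constant on $[\Lambda-1,\infty)$. Also $\phi(m)\to\infty$ as $m\to-\infty$, so every line search on finitely many points attains its infimum.

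While $\|\nabla P\|_\infty>\tau$, either rule lowers $P$ by at least $\tau^2/6$. There are at most $6\Lambda/\tau^2=96\Lambda^3/\epsilon^2\le\Lambda^4$ such rounds, because $\Lambda\ge e^{8/\epsilon}$. The same count holds for an empirical potential.

(iv) For (c), truncate the potential to $\bar\phi=\min\{\phi,\ \phi(-\Lambda)+2\Lambda\}$, which takes values in $[-\Lambda,4\Lambda]$. Define $\bar\psi$ from $\bar\phi$ as in (1).

Inequalities (5) and (6) remain true with $\bar\psi(m)$ in place of $\psi(m)$ and with $\psi'$ unchanged. Indeed, truncation can be active only when $|m|>\Lambda$. If it is active and $m>0$, then $\bar\psi(m)=\psi(\Lambda)+2\Lambda\eta$ and $0\le\psi'(m)\le2\eta$, which gives (5). If it is active and $m<0$, then $\bar\psi(m)\ge\psi(-\Lambda)\ge\beta(\Lambda^c-1)/c$ and $\psi'(m)\le0$, which gives (6).

Hence (7) holds with $G=EZ_\alpha$, where for a noisy example $\tilde z$,

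$$Z_\alpha=\bar\phi(\alpha\cdot\tilde z)-A(u\cdot\tilde z)\phi'(\alpha\cdot\tilde z).$$

At the stopping iterate, the empirical mean of $Z_\alpha$ is at most $A\tau\le\epsilon/4$, and $\alpha$ has at most $T=\lceil\Lambda^4\rceil$ nonzero entries.

The functions $\bar\phi$ and $A\phi'$ have size and total variation $O(\Lambda)$. So $Z_\alpha$ is a signed mixture, of total mass $O(\Lambda)$, of the functions $1(\alpha\cdot\tilde z>\theta)$ and $(u\cdot\tilde z)1(\alpha\cdot\tilde z>\theta)$ with $\theta\in[-\infty,\infty)$. For $T$-sparse $\alpha$, Sauer's lemma allows these bounded functions at most $2d^T(n+1)^{T+1}$ restrictions to $n$ points. Symmetrization, Massart's lemma and McDiarmid's inequality [13, Chapters 6 and 26] then bound the deviation of every such empirical mean by

$$O\Bigl(\Lambda\sqrt{\bigl(T\ln(2dn)+\ln(2/\xi)\bigr)/n}\Bigr)$$

with probability at least $1-\xi$. For large enough $C$ this is at most $\epsilon/4$. Thus $G\le\epsilon/2$, and (7) proves (c). □

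## B. PROOF OF THEOREM 2

PROOF. Let $\beta=1-\eta K/(K-1)\in(0,1)$ and $A=e^{\beta/\delta}$. The noisy error equals $\eta$ plus $\beta$ times the clean error.

For $r\ge0$ let $\psi(r)=\int_0^r(b-\beta)$. This is the function in (3) with $c=1$, and the proof of (5) applies to it. On an example with clean label $y$, the expected noisy potential is

$$\Psi(s)=\psi(M)+\beta\bigl(M-(s_y-\bar s)\bigr)\ge\psi(M)-\beta\ln K.$$

Let $s^*$ be the scores of $u$. Put $v=s^*_y-\bar s^*\in[\gamma/2,1]$ and $\pi_k=e^{s_k}/\sum_le^{s_l}$. Since $\pi\cdot s^*\le s^*_y-\gamma(1-\pi_y)$,

$$s^*\cdot\nabla\Psi(s)\le v\psi'(M)-b(M)\gamma(1-\pi_y).$$

Combining this with (5) gives

$$\Psi-As^*\cdot\nabla\Psi\ge-2\delta A-\beta\ln K+Av\max\{\beta-b(M),0\}+Ab(M)\gamma(1-\pi_y).$$

The last two terms are nonnegative. If $y$ is not the unique top class, then $\pi_y\le1/2$ and their sum is at least $A\beta\gamma/2$. Let $p$ be the probability of this event.

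At an iterate with $\|\nabla P\|_\infty\le\delta$, the left side has expectation at most $A\delta$, since $P\le P(0)=0$. Using $\beta/A\le\delta$, we get

$$\beta p\le\frac{2\delta}{\gamma}(3+\ln K)=\epsilon.$$

Along each coordinate, $M\to\infty$ in both directions. Since $\beta<1$, also $\Psi\to\infty$, so line searches attain their infima. The slope of $P$ along a coordinate is Lipschitz with constant $\delta+1/4\le1$, and $P\ge-e^{1/\delta}-\ln K$. Hence at most $2(e^{1/\delta}+\ln K)/\delta^2=K^{O(1/(\gamma\epsilon))}$ rounds have $\|\nabla P\|_\infty>\delta$. □

## C. PROOF OF THEOREM 3

PROOF. Normalize $\phi(0)=0$ and $\phi'(0)=-1$. The function $W=-\phi'$ is continuous and non-increasing, and it tends to $0$ at $+\infty$. For $m\ge0$ define

$$S(m)=W(m)+W(-m),\qquad \lambda(m)=W(m)/S(m).$$

Then $\lambda$ is continuous and non-increasing from $1/2$ to $0$, and $1\le S\le1/\lambda$. For $\rho\in(0,1/2)$, let $R(\rho)>0$ be the least $m$ with $\lambda(m)=\rho$. We have

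$$\psi_\eta'(m)=S(m)(\eta-\lambda(m))\ \text{ for }m\ge0,\qquad |\psi_\eta'(m)|\le1/\rho\ \text{ for }|m|\le R(\rho). \tag{8}$$

Since $P$ is convex, a negative slope at the left end of an interval and a positive slope at the right end confine the line search to that interval.

(i) Put $\mu=10\epsilon$ and $\Delta=512\mu\gamma$. The first task has points $(1,0)$ and $(0,1)$, each of mass $(1-\mu)/2$, and the point $4\gamma(1,-2)$ of mass $\mu$. The vector $(3/4,1/4)$ gives margin $\gamma$.

Fix $\eta\in[1/8,3/8]$. On the square $[0,R(1/16)]^2$, (8) gives

$$\partial_jP=\tfrac{1-\mu}2\bigl(\psi_\eta'(\alpha_j)+\zeta_j\bigr),\qquad|\zeta_j|\le\Delta.$$

Also $\psi_\eta'(0)\le-1/4$ and $\psi_\eta'(R(1/16))\ge1/16$. When $\Delta<1/16$, every line search therefore stays in the square and sets its coordinate so that $|\lambda(\alpha_j)-\eta|\le\Delta$.

An iterate with $\mathrm{err}_\eta\le\eta+\epsilon$ has $\mathrm{err}\le4\epsilon<\mu/2$. All three of its margins are then positive, so $\alpha_1>2\alpha_2>0$. Both coordinates have been set by line searches, and hence

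$$R(\eta-2\Delta)>\alpha_1>2\alpha_2\ge2R(\eta+\Delta).$$

If for some $\eta\in[1/8,3/8]$ no run has such an iterate, the theorem holds. Otherwise, chaining these inequalities gives

$$R(\rho)\ge2^{\lfloor(\rho'-\rho)/(3\Delta)\rfloor}R(\rho')\qquad\text{for }1/8\le\rho<\rho'\le3/8. \tag{9}$$

(ii) Assume (9). Take $\eta=1/4$ and write $\psi=\psi_{1/4}$. The second task has points

$$(1,0,0),\qquad(0,1,-1),\qquad(-1,-1,2)$$

with masses $q_1=1-q_2-q_3$, $q_2=1/200$ and $q_3=10^{-4}$. Halving the points puts them in $[-1,1]^3$ and only rescales the iterates. The vector $(1,4,3)/8$ then gives margin $1/16\ge\gamma$. We compute with the unscaled points.

Both rules select coordinate 1 first. The three lines through the origin, the last traversed backwards, have objectives

$$q_1\psi(t)+q_3\psi(-t),\qquad q_2\psi(t)+q_3\psi(-t),\qquad q_2\psi(t)+q_3\psi(-2t).$$

The first has the steepest slope at $0$. Each of the others is minimized at some $t>0$ with $\psi(t)<0$, and there the first is strictly smaller.

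Put $\kappa=10^{-3}$, $L=R(1/4+\kappa)$ and $r=R(1/4+2\kappa)$. Let $x=\alpha_2-\alpha_3$. We claim that after round $t$, for $1\le t<L/r$,

$$\alpha_1\in[L,R(1/4)],\qquad x\in[0,r],\qquad|\alpha_3|\le(t-1)r. \tag{10}$$

At any point satisfying (10), the third example has margin $m=-\alpha_1-x+\alpha_3\in(-2R(1/4),0)$. By (9), $2R(1/4)\le R(1/8)$. So (8) and convexity give $1/2\le-\psi'(m)\le8$.

Suppose round $t$ selects coordinate 1. The segment $\alpha_1\in[L,R(1/4)]$ satisfies (10), and the slope on it is $q_1\psi'(\alpha_1)-q_3\psi'(m)$. This is at most $-q_1\kappa+8q_3<0$ at the left end and at least $q_3/2>0$ at the right end.

Suppose round $t\ge2$ selects coordinate 2 or 3. The segment $x\in[0,r]$ satisfies (10), since $\alpha_3$ moves by at most $r$. The slope in $x$ is $q_2\psi'(x)-kq_3\psi'(m)$ with $k\in\{1,2\}$. This is at most $-q_2/2+16q_3<0$ at $0$ and at least $-8\kappa q_2+q_3/2>0$ at $r$.

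By induction, (10) holds. The third example is thus misclassified for all $1\le t<L/r$, so the excess noisy error is at least $q_3/2>\epsilon$. Finally, (9) gives $L/r\ge2^{\lfloor\kappa/(3\Delta)\rfloor}$. Since $\Delta=5120\gamma\epsilon$, this exceeds $\exp(c_0/(\gamma\epsilon))$ for a small enough absolute $c_0$. □

## D. PROOF OF THEOREM 4

PROOF. Let $D(m)=\phi(-m)-\phi(m)$. This function is non-decreasing and is positive for $m>0$, with limit $D_\infty\in(0,\infty]$. For every $\rho$ we have $\psi_\rho=\phi+\rho D$. Write $\psi=\psi_{\eta_2}$ and $\ell=\liminf_{m\to+\infty}\psi(m)$, and note that

$$\psi(-m)=\psi(m)+(1-2\eta_2)D(m). \tag{11}$$

We consider two cases. The 0-1 loss and all symmetric potentials fall under the second.

(i) Suppose $\inf\psi<\ell$. We prove (a).

By continuity and (11), the minimizers of $\psi$ form a nonempty compact set. It excludes $0$, since $\psi'(0)<0$, and it contains some $a>0$. Put $p=(1+\xi)/2$ and $k=(1-p)(1-2\eta_2)$, and let

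$$\chi(m)=p\psi(m)+(1-p)\psi(-m)=\psi(m)+kD(m).$$

Then $\liminf_{m\to+\infty}\chi(m)=\ell+kD_\infty>\chi(a)$. Also $\chi'(0)<0$, and $\chi(-m)\ge\chi(m)$ for $m\ge0$. So the minimizers of $\chi$ form a compact set that excludes $0$ and contains some $a'>0$.

Let $\mu=\xi/2$ and $0\le\theta\le a'/2$. Consider the points

$$(a,a),\qquad(a',-a'+\theta),\qquad(-a',a'+\theta)$$

with masses $\mu$, $(1-\mu)p$ and $(1-\mu)(1-p)$. A common rescaling puts them in $[-1,1]^2$. For $\theta>0$, the vector $(1/2,1/2)$ gives positive margin.

Denote the objective by $P_\theta$. At $\theta=0$,

$$P_0(\alpha)=\mu\psi\bigl(a(\alpha_1+\alpha_2)\bigr)+(1-\mu)\chi\bigl(a'(\alpha_1-\alpha_2)\bigr).$$

Its minimum $V$ equals $P_\theta(1,0)$ for every $\theta$. For some $B,r>0$, all minimizers of $P_0$ lie in the open set

$$U=\{|\alpha_1|<B,\ |\alpha_2|<B,\ |\alpha_1-\alpha_2|>r\}.$$

If one coordinate tends to infinity while the other stays bounded, the margins of the last two points tend to opposite infinities, uniformly in $\theta$. By (11),

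$$\liminf P_\theta\ge\mu\psi(a)+(1-\mu)(\ell+kD_\infty)>V. \tag{12}$$

In particular, a line whose infimum is at most $V$ attains it.

We claim that, for small $\theta$, every $\alpha$ with $P_\theta(\alpha)\le V$ and $\min_j|\alpha_j|\le B$ lies in $U$. Otherwise, take counterexamples with $\theta\to0$. They are bounded by (12), so a subsequence converges to a minimizer of $P_0$ outside $U$. This is a contradiction.

After the first round, $P_\theta\le V$. For the direct rule this follows from $P_\theta(1,0)=V$. The gradient rule selects coordinate 1, because $Ez_1>|Ez_2|$ for small $\theta$. Each round changes only one coordinate, so by the claim all iterates after the origin lie in $U$.

Choose $\theta>0$ small enough that also $\theta B<a'r$. On $U$, the margins $\pm a'(\alpha_1-\alpha_2)+\theta\alpha_2$ then have opposite signs. Hence $\mathrm{err}\ge(1-\mu)(1-p)\ge1/2-\xi$.

(ii) Suppose $\inf\psi=\ell$. We prove (b).

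For $\rho<\eta_2$ we have $\psi_\rho=\psi-(\eta_2-\rho)D$, so

$$I(\rho):=\inf\psi_\rho=\ell-(\eta_2-\rho)D_\infty.$$

Thus $I$ is affine in $\rho$ or identically $-\infty$.

Choose $\rho\in(\max\{\eta_1,\eta_2-\xi\},\eta_2)$, and let $q=(\rho-\eta_1)/(1-2\eta_1)\in(0,1/2)$. Let $z_1$ be $-1$ with probability $q$ and $+1$ otherwise. Independently, let $(z_2,\dots,z_{N+1})$ be uniform among the $\pm1$ vectors with sum $1$, where $N$ is odd and $1/N<1-2q$. This task has margin $1/N$. At noise rate $\eta_1$, every point on a coordinate axis has noisy error at least $\rho$. It suffices to show that the run ends after one round.

Fix $j\ge2$. Let $p_\pm=\Pr[z_1z_j=\pm1]$, and let $\rho_\pm$ be the noisy error of $h_1$ conditional on that event. Then $p_+\rho_++p_-\rho_-=\rho$. As $N\to\infty$, both $\rho_\pm$ tend to $\rho$, so we may assume $\rho_\pm<\eta_2$. For all $s$ and $t$,

$$P(se_1+te_j)=p_+\psi_{\rho_+}(s+t)+p_-\psi_{\rho_-}(s-t)\ge I(\rho). \tag{13}$$

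If the first line search does not attain its infimum, the run ends on an axis.

If it does, the selected coordinate is 1. For the gradient rule this follows from $1-2q>1/N$. For the direct rule, the objective on axis $j\ge2$ is $\psi_{\rho'}$ for some $\rho'\in(\rho,1/2)$. Selecting that axis would give some $m>0$ with $\psi_{\rho'}(m)\le I(\rho)<\phi(0)$. Then $\psi_\rho(m)<I(\rho)$, which is impossible.

So the first round reaches the value $I(\rho)$ on axis 1. By (13), no coordinate offers a further decrease, and the run stops. □
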